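# Statistical Guarantees for One-Pass Mixture Learning using an Evolving Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting the weights of a mixture under logarithmic loss is the common core of mixture density estimation, empirical Bayes and log-optimal investment. With $M$ components and $n$ observations, batch methods attain excess risk of order $M/n$. The one-pass recursions used on data streams take only $O(M)$ time per observation, but their best distribution-free guarantee has been of order $\sqrt{M/n}$. We close this gap up to one logarithmic factor with EPOCH (Evolving Prior with One-pass Corrected Hedge). It reads each observation once, stores $O(M)$ numbers, and has expected excess risk $O(M\log(Mn)/n)$ for every dictionary and every data distribution. More generally, it attains the bracketing-entropy rate of the nonparametric maximum likelihood estimator, up to an explicit additive term, without knowing the entropy. For Gaussian location mixtures this gives nearly minimax rates with no compactness assumption. The method builds on the evolving prior that Zhang et al. (2025) used for lifelong reinforcement learning.

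## 1 INTRODUCTION

Many learning problems ask for the mixture of given components that has the smallest expected logarithmic loss. The components may be densities, experts, or the returns of assets. When the whole sample can be stored, the problem is well understood statistically (Wong and Shen, 1995; Compton et al., 2026). On a stream, the usual tool is Newton's recursion (Newton, 2002), also known as Soft-Bayes (Orseau et al., 2017). It keeps one weight per component and looks at each observation once.

The guarantees for such recursions are much weaker than those for batch methods. For Gaussian mixtures, Martin (2018) points to the gap between the Kullback–Leibler (KL) rate of about $n^{-1/3}$ known for Newton's recursion and the nearly $n^{-1}$ rate of Bayesian methods. For $M$ arbitrary components, linear-time methods guarantee about $\sqrt{M/n}$, while the minimax rate is $M/n$. The adversarial form of this trade-off is the open problem of van Erven et al. (2020). The obstacle is that the loss has unbounded gradients and an arbitrarily ill-conditioned Hessian.

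This leaves two questions for i.i.d. data:

1. Can a one-pass recursion with $O(M)$ memory and $O(M)$ time per observation attain the rate $M/n$, up to logarithms, for every dictionary?
2. When the dictionary is a fine grid in a nonparametric model, can it attain the entropy rate of the batch estimator, which may be far smaller than $M/n$?

We answer both positively. Our starting point is the lifelong learner EPIC of Zhang et al. (2025). It fits a KL-regularized posterior on a block of tasks, moves its prior part of the way toward that posterior, and discards the block. For logarithmic loss we show that the arithmetic move of the prior satisfies an exact identity. The identity halves a $\chi^2$-type error and leaves a negative remainder. This remainder absorbs the noise of fitting the posterior in one pass, even when likelihood ratios are unbounded.

**Our Contributions.**

- We give a one-pass recursion and bound its risk by the bracketing entropy of the mixture class (Theorem 1). The model may be misspecified.
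- For every dictionary of size $M$, we obtain the minimax rate up to one logarithm. The time to reach excess risk $\epsilon$ falls from $\widetilde O(M^2/\epsilon^2)$ for the best previous linear-cost method to $\widetilde O(M^2/\epsilon)$. In i.i.d. markets, the regret is $O(M\log^2(MT))$ with $O(M)$ time per round (Theorem 2).
- We derive nonparametric rates, including a bound for Gaussian mixtures that holds for every mixing distribution on $\mathbb R^d$ (Corollaries 1 and 2).

## 2 RELATED WORKS

**Recursive Mixture Estimation:** Martin and Tokdar (2009) prove the $n^{-1/3}$ bound under compactness and a moment condition on likelihood ratios. Martin (2012) obtains nearly parametric asymptotics for a fixed finite mixture. Favaro and Fortini (2026) give rates for the Poisson kernel. These works analyze Newton's update itself. We change the update and keep its order of cost.

**Logarithmic Loss and Portfolios:** Soft-Bayes has regret $O(\sqrt{MT\log M})$ with linear time per round. Tsai et al. (2024) minimize the expected loss in time $\widetilde O(M^2/\epsilon^2)$. Second-order methods reach regret $M^2\,\mathrm{polylog}(T)$ with at least quadratic memory (Zimmert et al., 2022; Mhammedi and Rakhlin, 2022). Jézéquel et al. (2022) reach $O(M\log(M+T))$ by revisiting all past data in each round. These regret bounds hold against adversaries, whereas ours needs i.i.d. data. We know of no earlier distribution-free bound of order $\widetilde O(M/n)$ with linear memory and linear time per observation.

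**Evolving Priors and Variance Reduction:** We take the block structure and the arithmetic prior update from Zhang et al. (2025). Our inner step combines unnormalized exponentiated gradient (Kivinen and Warmuth, 1997) with the control variate of Johnson and Zhang (2013). The closest algorithm is streaming SVRG (Frostig et al., 2015), which also estimates that control variate on fresh data, but whose guarantee needs strong convexity and depends on a condition number. Dragomir et al. (2021) analyze Bregman variance reduction under extra regularity of the geometry. Our pseudo-counts play the role of the logarithmic barrier in the portfolio literature. Averaging two densities to control their ratio is a classical device in likelihood theory (van de Geer, 2000).

## 3 PRELIMINARIES

### 3.1 Mixture Learning

A dictionary consists of measurable functions $k_1,\dots,k_M\ge0$ with $\sum_i k_i>0$. For $p\in[0,\infty)^M$, write $m_p=\sum_i p_ik_i$ and $|p|=\sum_i p_i$. Observations are i.i.d. from an arbitrary law $\mathbb P$. We write $\mathbb Pf$ for the mean of $f$ at a fresh observation, and $\mathbb E$ for expectation over the sample.

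Let $p^*$ maximize $\mathbb P\log(m_p/\sum_i k_i)$ over probability vectors, and put $m^*=m_{p^*}$. The optimality conditions (Cover and Thomas, 2006, Section 16.2) give

$$\mathbb P[m_p/m^*]\le|p|\qquad\text{for all }p\ge0.\tag{1}$$

The excess risk of a probability vector $p$ is $\mathcal R(p)=\mathbb P\log(m^*/m_p)$. It equals $\mathrm{KL}(m^*\|m_p)$ when the model is correct.

Running time counts arithmetic operations, exponentials and evaluations of a single $k_i$. The letter $C$ denotes constants that may change from line to line. They are universal, except in Section 5 and its proofs.

### 3.2 The Entropy Rate

A bracket is a pair of functions $0\le\underline m\le\overline m$. Following Patilea (2001), its size is

$$\Big(\mathbb P\big[(\sqrt{\overline m}-\sqrt{\underline m})^2/m^*\big]\Big)^{1/2}.$$

For a correct model this is at most the Hellinger distance, defined by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $\mathcal N(t)$ be the least number of brackets of size at most $t$ that cover $\{m_p:|p|\le1\}$. Rounding each coordinate to a multiple of $t^2/M$ and using (1) gives

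$$\log\mathcal N(t)\le M\log(1+M/t^2).\tag{2}$$

Put $J(\delta)=\int_0^\delta\sqrt{1+\log\mathcal N(t)}\,dt$, and define $\varepsilon_n>0$ by $J(\varepsilon_n)=\sqrt n\,\varepsilon_n^2$. This is the Hellinger rate that the standard bracketing argument gives for maximum likelihood (van der Vaart and Wellner, 1996, Section 3.4). Since $J(\delta)/\delta$ is nonincreasing and at least 1,

$$n^{-1/2}\le\varepsilon_n\le J(n^{-1/2}),\qquad n\varepsilon_n^2\text{ is nondecreasing in }n.\tag{3}$$

## 4 METHODS

### 4.1 An Evolving-Prior Framework for Logarithmic Loss

The algorithm may be told that some components resemble each other.

**Assumption 1 (Cells).** The indices are partitioned into $D$ cells. Whenever $i$ and $j$ share a cell, $k_i\le(1+\gamma)k_j$ everywhere, where $\gamma=1/256$.

The partition into singletons always qualifies, so this does not restrict the dictionary. Write $c(i)$ for the cell of $i$, and $p(c)=\sum_{i\in c}p_i$.

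Our priors are positive vectors that need not sum to one. We measure their quality by

$$\Phi(p)=\mathbb P\frac{m^*}{m_p}+|p|-2,\qquad S(p)=\sum_c\frac{p^*(c)}{p(c)},\qquad\Phi_\mu=\Phi+\mu S.$$

All three functions are convex. The term $\mu S$ corresponds to a pseudo-observation of weight $\mu$ in each cell.

Given a prior $\pi$ and a candidate posterior $q\ge0$, define

$$a_i=\pi(c(i)),\qquad z_i=\frac{a_ik_i}{m_\pi},\qquad r_q=\frac{m_q}{m_\pi},\qquad u_q(c)=\frac{q(c)}{\pi(c)}.$$

For singleton cells, $z(x)$ is the Bayes posterior given $x$. We also use

$$\kappa(r)=\frac{2(r-1)}{r+1},\qquad\psi(r)=\frac{(r-1)^2}{r+1},\qquad\Psi(q)=\mathbb P\psi(r_q)+\mu\sum_c\psi(u_q(c)).$$

**Proposition 1 (Decomposition of the Error).** *Every positive vector $\pi$ satisfies*

$$\mathcal R(\pi/|\pi|)\le\Phi(\pi),\qquad0\le\mathbb P\psi(m^*/m_\pi)\le\Phi(\pi).\tag{4}$$

*Define $g(q)\in\mathbb R^M$ by*

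$$a_ig_i(q)=a_i-\mathbb P\big[z_i(1-\kappa(r_q))\big]-\mu\big(1-\kappa(u_q(c(i)))\big).$$

*Then, for every $q\ge0$,*

$$2\,\Phi_\mu\Big(\frac{\pi+q}2\Big)=\Phi_\mu(\pi)+\mu D+\langle g(q),q-p^*\rangle-\Psi(q).\tag{5}$$

The proof is in Appendix A.1. By (5), moving the prior halfway to $q$ halves the error, up to $\mu D/2$, provided the inner product is at most $\Psi(q)$. That inner product is a linear regret term, so an online method can control it.

### 4.2 An Algorithm based on the Framework

Each block has two halves. The first estimates $\mathbb Pz$. The second runs multiplicative updates along an estimate of $-g$, with a step size in each cell proportional to its prior mass. Below, $\eta=1/24$ and $C_0$ is a large universal constant. Vector operations are coordinatewise.

> **Algorithm 1: EPOCH**
>
> Initialize $\pi_{0,i}=1/(D\cdot\#c(i))$. For $l=1,2,\dots$:
>
> 1. Set $\pi=\pi_{l-1}$, $\ \mu=\mu_l=(3/4)^l$, and $N=N_l=\lceil C_0(l+\log M)/\mu_l\rceil$.
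> 2. Read $N$ observations, keeping only the average $\bar z$ of $z(X)$.
> 3. Set $\tilde q_0=\pi$. For $t=1,\dots,N$, read a new observation $X_t$ and compute
> $$q_t=\min\{1,\ \tilde q_{t-1}\,e^{\eta(\bar z-a)}\},$$
> $$h_{t,i}=z_i(X_t)\,\kappa(r_{q_t}(X_t))-\mu\big(1-\kappa(u_{q_t}(c(i)))\big),\qquad\tilde q_t=q_t\,e^{-\eta h_t}.$$
> 4. Evolve the prior: $\pi_l=\frac12\pi+\frac1{2N}\sum_{t=1}^Nq_t$.
>
> After $n$ observations, output $\hat p_n=\pi_l/|\pi_l|$, where $l\ge0$ is the number of completed blocks.

The sum in step 4 is kept as a running total. The algorithm therefore stores $O(M)$ numbers and uses $O(M)$ operations per observation.

**Theorem 1 (Risk Bound for EPOCH).** *Under Assumption 1, for every law $\mathbb P$ and every $n\ge1$,*

$$\mathbb E\,\mathcal R(\hat p_n)\le C\Big(\varepsilon_n^2+\frac{D\log(2Mn)}n\Big).$$

The proof is in Appendices A.2–A.4.

**Remarks.** (1) The algorithm does not know $n$, $\mathbb P$ or the entropy. (2) The bound involves no condition number, no lower bound on $p^*$, and no bound on likelihood ratios between cells. (3) Refining a grid within fixed cells affects the second term only through $\log M$. (4) The guarantee is in logarithmic loss. Unregularized maximum likelihood can have infinite risk in this loss, already for a biased coin.

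### 4.3 Arbitrary Finite Dictionaries

**Theorem 2 (Sample Complexity and Regret).** *Run EPOCH with singleton cells. For every dictionary and every $\mathbb P$,*

$$\mathbb E\,\mathcal R(\hat p_n)\le\frac{CM\log(2Mn)}n.$$

*Thus expected excess risk $\epsilon\le1$ takes $O(M\epsilon^{-1}\log(2M/\epsilon))$ observations and $O(M^2\epsilon^{-1}\log(2M/\epsilon))$ operations. Moreover, on the stream $X_1,\dots,X_T$,*

$$\mathbb E\max_{p\ge0,\,|p|=1}\ \sum_{t=1}^T\log\frac{m_p(X_t)}{m_{\hat p_{t-1}}(X_t)}\le CM\log^2(2MT).$$

The proof is in Appendix A.5. The risk bound is optimal up to its logarithm, even among batch estimators. Indeed, components with disjoint supports give multinomial estimation, whose minimax risk is asymptotic to $(M-1)/(2n)$ (Braess and Sauer, 2004).

## 5 APPLICATIONS

In this section the data have density $f=\int k_\theta\,G(d\theta)$ for an unknown mixing distribution $G$. The proofs are in Appendix A.6.

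### 5.1 Log-Lipschitz Kernels

Let $\Theta\subset\mathbb R^d$ be compact, and let $k_\theta$ be positive densities with $|\log k_\theta(x)-\log k_{\theta'}(x)|\le L\|\theta-\theta'\|$. Laplace, logistic and Student location families are examples. Define $J_H$ and $\varepsilon_n^H$ as in Section 3.2, using Hellinger brackets for the class of all mixtures over $\Theta$. Assume that $J_H$ is finite.

**Corollary 1.** *There is a grid of at most $C(1+1/\varepsilon_n^H)^d$ points on which EPOCH satisfies, for every $G$ on $\Theta$,*

$$\mathbb E\,\mathrm{KL}(f\|m_{\hat p_n})\le C\big((\varepsilon_n^H)^2+\log(2n)/n\big).$$

*The constant depends only on $L$ and $\Theta$.*

### 5.2 Gaussian Mixtures without Compactness

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $f=\varphi*G$. Partition $\mathbb R^d$ into lattice unit cubes $Q$, and put

$$\omega_n(G)=\sum_Q\min\{G(Q),1/n\}.$$

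During the first $\lfloor n/2\rfloor$ observations, record the cubes that lie within distance $\sqrt{2d}$ of an observation. Let $A$ be the closure of their union. Let $\theta_1,\dots,\theta_M$ be the points of $A\cap h\mathbb Z^d$, where $h=1/\lceil(n\log^2n)^{1/4}\rceil$.

Run EPOCH on the remaining observations with $k_i=\varphi(\cdot-\theta_i)+n^{-3}$. The cells are cubes of side $1/(C\sqrt{\log n})$. Output $\hat f=\sum_i\hat p_i\,\varphi(\cdot-\theta_i)$.

**Corollary 2.** *For every probability distribution $G$ on $\mathbb R^d$ and every $n\ge3$,*

$$\mathbb E\,H^2(f,\hat f)\le C_d\,(\log n)^{3d/2+1}\,\omega_n(G).$$

For compactly supported or sub-Gaussian $G$, this is $\mathrm{polylog}(n)/n$. If $G$ has a bounded $\rho$-th moment, then $\omega_n(G)\le C(R^d/n+R^{-\rho})$ for all $R\ge1$. The rate is then $n^{-\rho/(\rho+d)}$ up to logarithms, which matches the lower bound of Kim and Guntuboyina (2022). The procedure does not use $\rho$.

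## 6 CONCLUSION AND FUTURE WORKS

For i.i.d. data, restricting a learner to one pass, linear memory and linear time per observation costs at most one logarithmic factor in the minimax risk over dictionaries of size $M$. The same recursion adapts to the entropy of the mixture class.

Our bounds hold in expectation, and we have neither optimized the constants nor run experiments. We do not know whether the remaining logarithm is necessary. The control variate relies on i.i.d. sampling, so our results do not address the adversarial problem of van Erven et al. (2020).

# Supplementary Material

## A Detailed Proofs

Since $\psi(r)=r-3+4/(r+1)$, the function $\psi$ is increasing on $[1,\infty)$. For $r\ge0$ we have

$$|\kappa(r)|\le2,\qquad r\kappa(r)^2\le4\psi(r),\qquad r\le\psi(r)+3.\tag{6}$$

Assumption 1 gives $0\le z_i\le2$ and $r_q\le2\max_cu_q(c)$. We write $s=m^*/m_\pi=r_{p^*}$, and note that $\sum_cu_{p^*}(c)=S(\pi)$.

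### A.1 Proof of Proposition 1

By $\log x\le x-1$, we have $\mathcal R(\pi/|\pi|)=\mathbb P\log s+\log|\pi|\le\Phi(\pi)$. By (1), $\Phi(\pi)\ge\mathbb P[s+1/s-2]\ge\mathbb P\psi(s)$. This proves (4).

For numbers $s,r\ge0$,

$$\frac{4s}{1+r}=s+1+(s-r)(1-\kappa(r))-\psi(r).\tag{7}$$

To check this, use $1-\kappa(r)=(3-r)/(1+r)$ and $r(3-r)+(r-1)^2=1+r$.

Apply (7) to the functions $s$ and $r_q$, integrate, and add $|\pi|+|q|-4$. This gives

$$2\Phi\big(\tfrac{\pi+q}2\big)=\Phi(\pi)+|q|-1+\mathbb P[(s-r_q)(1-\kappa(r_q))]-\mathbb P\psi(r_q).$$

Apply (7) to $u_{p^*}(c)$ and $u_q(c)$, and sum over cells. This gives

$$2S\big(\tfrac{\pi+q}2\big)=S(\pi)+D+\sum_c(u_{p^*}(c)-u_q(c))(1-\kappa(u_q(c)))-\sum_c\psi(u_q(c)).$$

The first display plus $\mu$ times the second is (5). ∎

### A.2 Fitting the Posterior in One Pass

In A.2 and A.3 we fix a block $l$ and condition on all earlier blocks. Let $\mathbb P_N$ be the empirical measure of the first half of the block, and put $U=2^lM^2$. Since $\pi_j\ge\pi_{j-1}/2$ and $\pi_{0,i}\ge M^{-2}$, every coordinate of $\pi$ is at least $1/U$. Hence $u_q(c)\le U$ for $q\in[0,1]^M$.

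**Lemma 1.** *If $C_0\ge768$, then*

$$\frac1N\sum_t\mathbb E\langle g(q_t),q_t-p^*\rangle\le\frac{\Phi_\mu(\pi)}{16}+3\mu D+\frac1N\sum_t\mathbb E\Big[\tfrac34\Psi(q_t)+(\mathbb P_N-\mathbb P)(r_{q_t}-s)\Big].$$

*Proof.* Consider the weighted KL divergence

$$K(q)=\sum_i\frac1{a_i}\Big(p_i^*\log\frac{p_i^*}{q_i}-p_i^*+q_i\Big)\ge0.$$

It is convex in $\log q$, with partial derivatives $(q_i-p_i^*)/a_i$. Therefore

$$K(q_t)-K(\tilde q_{t-1})\le\sum_i\frac{q_{t,i}-p_i^*}{a_i}\log\frac{q_{t,i}}{\tilde q_{t-1,i}}\le\eta\sum_i\frac{q_{t,i}-p_i^*}{a_i}(\bar z_i-a_i).$$

The last step is an equality on unclipped coordinates. On a clipped coordinate, $q_{t,i}=1\ge p_i^*$ and the logarithm is at most $\eta(\bar z_i-a_i)$.

Next, $|h_{t,i}|\le7$, and $e^x\le1+x+x^2$ for $x\le1$. Hence

$$K(\tilde q_t)-K(q_t)\le-\eta\sum_i\frac{q_{t,i}-p_i^*}{a_i}h_{t,i}+\eta^2\sum_i\frac{q_{t,i}h_{t,i}^2}{a_i}.$$

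Write $r=r_{q_t}(X_t)=\sum_iq_{t,i}z_i(X_t)/a_i$. By $z_i\le2$ and (6),

$$\sum_i\frac{q_{t,i}h_{t,i}^2}{a_i}\le4r\kappa(r)^2+18\mu^2\sum_cu_{q_t}(c)\le16\psi(r)+18\mu\sum_c\psi(u_{q_t}(c))+54\mu D.$$

The vector $q_t$ does not depend on $X_t$. Given the past, the mean of $h_{t,i}$ is therefore $a_ig_i(q_t)-a_i+\mathbb Pz_i$. Combining the three displays gives

$$\mathbb E[K(\tilde q_t)-K(\tilde q_{t-1})]\le\eta\,\mathbb E\Big[-\langle g(q_t),q_t-p^*\rangle+(\mathbb P_N-\mathbb P)(r_{q_t}-s)+\tfrac34\Psi(q_t)+\tfrac94\mu D\Big].$$

Sum over $t$ and divide by $\eta N$. Finally, $K(\pi)\le S(\pi)\log U+D$, so $K(\pi)/(\eta N)\le\mu(S(\pi)+D)/16$. ∎

### A.3 Error of the Control Variate

The iterates depend on $\mathbb P_N$, so we need a bound that is uniform in $q$. We split

$$r-1=b(r)+w(r),\qquad b(r)=\min\{r,4\}-1,\qquad w(r)=(r-4)_+.$$

These functions satisfy $-1\le b\le3$, $\ b^2\le5\psi$ and $0\le w\le\psi$.

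**Lemma 2 (Bounded Part).** *There is a random variable $Z_1\ge0$ with $\mathbb EZ_1\le\Phi(\pi)/16+C\varepsilon_N^2$ such that, for all $q\ge0$,*

$$|(\mathbb P_N-\mathbb P)b(r_q)|\le\tfrac1{32}\mathbb P\psi(r_q)+4\cdot\mathbf 1\{|q|>36\}+Z_1.$$

*Proof.* The left side is at most 4, so we may assume $|q|\le36$.

The region $\{s>100\}$ contributes at most $3(\mathbb P_N+\mathbb P)\mathbf 1\{s>100\}$. By (4), the mean of this quantity is at most $6\Phi(\pi)/\psi(100)\le\Phi(\pi)/16$.

For the remaining region, let $\mathcal F=\{b(r_q)\mathbf 1\{s\le100\}:|q|\le36\}$. The function $b$ is nondecreasing and satisfies $|b(x)-b(y)|\le4|\sqrt x-\sqrt y|$. Also $1/m_\pi\le100/m^*$ on $\{s\le100\}$. A bracket of size $t$ for $m_{q/36}$ thus yields an $L^2(\mathbb P)$ bracket of size at most $240t$ for the corresponding member of $\mathcal F$.

For $\delta\ge\varepsilon_N$, the bracketing integral of $\mathcal F$ up to $\delta$ is therefore at most $240J(\delta)\le240\sqrt N\,\delta\,\varepsilon_N$. Put $\delta_j=2^j\varepsilon_N$ for $j\ge0$, and

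$$Y_j=\sup\{|(\mathbb P_N-\mathbb P)f|:f\in\mathcal F,\ \mathbb Pf^2<\delta_j^2\}.$$

Fact 2 gives $\mathbb EY_j\le C\delta_j\varepsilon_N$. By Fact 3 and a union bound, with probability at least $1-2e^{-x}$, all $j\ge0$ satisfy

$$Y_j\le C\Big(\delta_j\varepsilon_N+\delta_j\sqrt{\frac{x+j}N}+\frac{x+j}N\Big)\le\frac{\delta_j^2}{640}+C(1+x)\varepsilon_N^2.$$

The last step uses the AM–GM inequality, $1/N\le\varepsilon_N^2$, and the fact that $Cj-4^j/1280$ is bounded above.

Given $f\in\mathcal F$, take the least $j$ with $\mathbb Pf^2<\delta_j^2$. Then $\delta_j^2\le\varepsilon_N^2+4\mathbb Pf^2$. Integrating over $x$ gives

$$\mathbb E\sup_{f\in\mathcal F}\big(|(\mathbb P_N-\mathbb P)f|-\mathbb Pf^2/160\big)_+\le C\varepsilon_N^2.$$

The bound $b^2\le5\psi$ completes the proof. ∎

The unbounded part needs a different argument. Its range is large only when some cells have a large ratio $u_q(c)$, and the number of such cells is controlled by $\sum_cu_q(c)$.

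**Lemma 3 (Unbounded Part).** *If $C_0$ is large enough, there is a random variable $Z_2\ge0$ with $\mathbb EZ_2\le\mu$ such that, for all $q\in[0,1]^M$,*

$$|(\mathbb P_N-\mathbb P)w(r_q)|\le\tfrac1{32}\mathbb P\psi(r_q)+\tfrac\mu{16}\Big(D+\sum_cu_q(c)\Big)+Z_2.$$

*Proof.* **Step 1: rounding.** Let $\zeta_c=\pi(c)\min_{i\in c}k_i/m_\pi$, so that $\sum_c\zeta_c\le1$. Round $u_q(c)$ down to a multiple $v_c$ of $\gamma$, and put $y=\sum_cv_c\zeta_c$. Assumption 1 gives $y\le r_q\le(1+\gamma)(y+\gamma)$. With $w^+(y)=w((1+\gamma)(y+\gamma))$, we obtain

$$w(y)\le w(r_q)\le w^+(y)\le w(y)+6\gamma\,\psi(r_q).\tag{8}$$

For the last inequality, note that $w^+(y)=0$ if $y\le3$. If $y>3$, then $\psi(r_q)\ge1$, and (6) gives $w^+(y)-w(y)\le\gamma(y+2)\le6\gamma\psi(r_q)$.

**Step 2: levels.** Let $\chi$ be $w$ or $w^+$. Both are nondecreasing, 2-Lipschitz, and zero at 0. Put $j_*=\lceil\log_2U\rceil$ and

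$$y_{-1}=y,\qquad y_j=\sum_{c:\,v_c>2^j}v_c\zeta_c\quad(0\le j\le j_*).$$

Since $y_{j_*}=0$, we have

$$\chi(y)=\sum_{j=0}^{j_*}\chi_j,\qquad\chi_j=\chi(y_{j-1})-\chi(y_j)\in[0,2^{j+1}].$$

The function $\chi_j$ is determined by $n_j$ of the pairs $(c,v_c)$, where $n_0=D$ and $n_j=\#\{c:v_c>2^{j-1}\}$ for $j\ge1$. It vanishes if $n_j=0$. Summing a geometric series for each cell gives

$$\sum_j2^{j+1}n_j\le2D+8\sum_cu_q(c).\tag{9}$$

**Step 3: union bound.** A pair $(c,v_c)$ takes at most $W=D(1+U/\gamma)$ values. For fixed $\chi$, $j$ and $n_j=k\ge1$, there are thus at most $W^k$ possible functions $\chi_j$. Apply Fact 1 to each of them with $x=k\Lambda$. The total failure probability is at most

$$4(j_*+1)\sum_{k\ge1}(We^{-\Lambda})^k\le\frac\mu{2U},$$

provided $\Lambda=C(l+\log M)$ with $C$ large enough.

Outside the failure event, sum over $j$ and use (9). For $C_0$ large enough, we get for all $q$ and both choices of $\chi$

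$$|(\mathbb P_N-\mathbb P)\chi(y)|\le\gamma\,\mathbb P\chi(y)+\frac\mu{16}\Big(D+\sum_cu_q(c)\Big).$$

By (8), $\chi(y)\le2\psi(r_q)$, and passing from $\chi(y)$ to $w(r_q)$ costs at most $6\gamma\,\mathbb P\psi(r_q)$. Since $8\gamma=1/32$, the claim holds with $Z_2=0$.

On the failure event set $Z_2=2U$. This suffices because $0\le w(r_q)\le2U$. ∎

### A.4 Proof of Theorem 1

Condition on the blocks before $l$, and put

$$\bar\Phi=\frac1N\sum_t\mathbb E\,\Phi_\mu\big(\tfrac{\pi+q_t}2\big),\qquad\bar\Psi=\frac1N\sum_t\mathbb E\,\Psi(q_t).$$

If $|q|>36$, then $\Phi_\mu((\pi+q)/2)\ge16$. So the indicator term in Lemma 2 is at most $\Phi_\mu((\pi+q)/2)/4$.

Apply Lemmas 2 and 3 to $q_t$, using (6), and to $p^*$, using (4). This gives

$$\frac1N\sum_t\mathbb E(\mathbb P_N-\mathbb P)(r_{q_t}-s)\le\frac{\bar\Psi}{16}+\frac{\bar\Phi}4+\frac{\Phi_\mu(\pi)}{16}+\mu D+2\,\mathbb E(Z_1+Z_2).$$

Insert this in Lemma 1, and insert the result in the average of (5) over $t$. The coefficient of $\bar\Psi$ is $-1+\frac34+\frac1{16}<0$, so that term can be dropped. We are left with

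$$\tfrac74\bar\Phi\le\tfrac54\Phi_\mu(\pi)+C(\mu D+\varepsilon_N^2).$$

By convexity, the conditional mean of $\Phi_\mu(\pi_l)$ is at most $\bar\Phi$. Now remove the conditioning, and let $e_l=\mathbb E\,\Phi_{\mu_l}(\pi_l)$ with $\mu_0=1$. Since $\mu_l\le\mu_{l-1}$,

$$e_l\le\tfrac57e_{l-1}+C(\mu_lD+\varepsilon_{N_l}^2),\qquad e_0\le3D.\tag{10}$$

The bound on $e_0$ follows from $S(\pi_0)=D$ and $m^*/m_{\pi_0}\le2D$.

Fix $n$. Let $\bar l$ be the number of completed blocks, and put $\Gamma=D\log(2Mn)+n\varepsilon_n^2$. Note that $e_0\le C\Gamma/N_1$. If $\bar l=0$, then $n<2N_1$ and the theorem follows from (4).

Otherwise $\bar l\le C\log(2n)$ and $n\le CN_{\bar l}$. For $1\le l\le\bar l$, the definition of $N_l$ and (3) give

$$\mu_lD+\varepsilon_{N_l}^2\le\frac{C\Gamma}{N_l},\qquad\frac{N_{\bar l}}{N_l}\le2(\bar l-l+1)\Big(\frac43\Big)^{\bar l-l}.$$

Unrolling (10) yields

$$e_{\bar l}\le\frac{C\Gamma}{N_{\bar l}}\sum_{j\ge0}(j+1)\Big(\frac{20}{21}\Big)^j\le\frac{C\Gamma}n.$$

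By (4), $\mathbb E\,\mathcal R(\hat p_n)\le e_{\bar l}$. ∎

### A.5 Proof of Theorem 2

By (2) and (3), $\varepsilon_n^2\le J(n^{-1/2})^2\le CM\log(2Mn)/n$. Theorem 1 with $D=M$ gives the risk bound, and the two complexity bounds follow.

The initial estimate has $\mathcal R(\hat p_0)\le\log M$. Summing the risk bound over time therefore bounds the expected regret against $p^*$ by $CM\log^2(2MT)$.

It remains to compare $p^*$ with the best vector in hindsight. By Fact 4, Jensen's inequality, independence and (1),

$$\mathbb E\max_p\sum_t\log\frac{m_p(X_t)}{m^*(X_t)}\le M\log(T+1)+\log\int\Big(\mathbb P\frac{m_p}{m^*}\Big)^Tdp\le M\log(T+1).\qquad∎$$

### A.6 Proofs of the Corollaries

**Corollary 1.** Take an $h$-net of $\Theta$ with $h=\min\{1,\varepsilon_n^H\}\ge n^{-1/2}$ and $M\le Ch^{-d}$ points. A constant number of cells satisfies Assumption 1.

Moving the mass of $G$ to nearest net points gives $p^\circ$ with $|\log(f/m_{p^\circ})|\le Lh$. Hence

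$$\mathrm{KL}(f\|m^*)\le\mathrm{KL}(f\|m_{p^\circ})\le\chi^2(f\|m_{p^\circ})\le Ch^2.$$

Any two mixtures over $\Theta$ have a bounded ratio, so $f/m^*\le C$. Bracket sizes are therefore at most $C$ times their Hellinger sizes. To cover vectors of mass less than one, round $\sqrt{|p|}$ as well. This gives $\mathcal N(t)\le\lceil C/t\rceil\,\mathcal N_H(t/C)$, where $\mathcal N_H$ counts Hellinger brackets. Hence

$$J(\delta)\le CJ_H(\delta)+C\delta\sqrt{\log(2+1/\delta)}.$$

Either $\varepsilon_n\le\varepsilon_n^H$, or

$$\sqrt n\,\varepsilon_n=J(\varepsilon_n)/\varepsilon_n\le C\sqrt n\,\varepsilon_n^H+C\sqrt{\log(2n)}.$$

In both cases, Theorem 1 and $\mathrm{KL}(f\|m_{\hat p_n})=\mathrm{KL}(f\|m^*)+\mathcal R(\hat p_n)$ give the claim. ∎

**Corollary 2.** Constants depend only on $d$. Put $\tau=n^{-3}$. Let $V\le Cn$ be the number of recorded cubes, and let $\beta=G(A^c)$. Steps 1 and 2 condition on the first half of the sample.

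**Step 1: excess risk.** The function $k_\theta=\varphi(\cdot-\theta)+\tau$ satisfies

$$\|\nabla_\theta k_\theta\|\le C\sqrt{\log n}\;k_\theta,\qquad\|\nabla_\theta^2k_\theta\|\le C(\log n)\,k_\theta.\tag{11}$$

So the cells satisfy Assumption 1, with $D\le CV(\log n)^{d/2}$. Also $\log M\le C\log n$.

Fourier inversion gives $\|\partial^\alpha\varphi\|_\infty\le2^{|\alpha|/2}\sqrt{\alpha!}$. For a unit cube with center $\theta_Q$, expand $\varphi(x-\theta)$ in the monomials $(2(\theta-\theta_Q))^\alpha$. These are bounded by 1 on the cube, and their coefficients are at most $2^{-|\alpha|/2}$, uniformly in $x$.

In each cube, round the corresponding moments of $p$, up to order $C\log(1/\sigma)$, to precision $\sigma$. This determines $m_p$ to uniform accuracy $CV\sigma$. Since $m^*\ge\tau$, the choice $\sigma=t^2\tau/(CV)$ gives brackets of size at most $t$. Thus

$$\log\mathcal N(t)\le CV\log^{d+1}(n/t)\qquad(t\le1).$$

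Theorem 1 and (3) yield $\mathbb E\,\mathcal R(\hat p)\le CV(\log n)^{d+1}/n$.

**Step 2: Hellinger distance.** Let $A^+$ be the $C\sqrt{\log n}$-neighborhood of $A$. Choose $C$ so that, for $\theta\in A$, the density $\varphi(\cdot-\theta)$ is at most $n^{-4}$ outside $A^+$ and has mass at most $1/n$ there. Note that $\tau\,\mathrm{vol}(A^+)\le C/n$.

Define $I(m)=\int_{A^+}(f\log(f/m)-f+m)$. We use the elementary inequalities

$$(\sqrt x-\sqrt y)^2\le x\log\frac xy-x+y\le C\Big(1+\log_+\frac xy\Big)(\sqrt x-\sqrt y)^2.\tag{12}$$

Move the mass of $G$ outside $A$ to a point of $A$, and call the resulting Gaussian mixture $f_A$. Then $\|f-f_A\|_1\le2\beta$. Next, spread each point's mass over the corners of its grid cube while preserving its mean. By (11) and Taylor's theorem, the resulting vector $p^\circ$ satisfies

$$|m_{p^\circ}-(f_A+\tau)|\le Ch^2(\log n)(f_A+\tau).$$

Since $f/m_{p^\circ}\le n^3$ and $h^4\log^2n\le1/n$, (12) gives $I(m_{p^\circ})\le C(\beta+1/n)\log n$.

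By optimality of $p^*$, we have $\mathbb P\log(m_{p^\circ}/m_{\hat p})\le\mathcal R(\hat p)$. Outside $A^+$ this logarithm is at most $1/n$ in absolute value. Also $\int_{A^+}(m_{\hat p}-m_{p^\circ})\le1/n$. Hence

$$I(m_{\hat p})\le I(m_{p^\circ})+\mathcal R(\hat p)+2/n.$$

Now $m_{\hat p}=\hat f+\tau$, and $f+\hat f$ has mass at most $\beta+2/n$ outside $A^+$. So (12) gives

$$H^2(f,\hat f)\le C\,\mathcal R(\hat p)+C(\beta+1/n)\log n.$$

**Step 3: the recorded cubes.** Write $X_t=\vartheta_t+\xi_t$, with $\vartheta_t\sim G$ and $\xi_t$ standard normal. By Markov's inequality, $\|\xi_t\|\le\sqrt{2d}$ with probability at least $1/2$. Therefore

$$\mathbb E\beta\le\sum_QG(Q)\,e^{-\lfloor n/2\rfloor G(Q)/2}\le C\omega_n(G).$$

The $\vartheta_t$ occupy at most $n\omega_n(G)$ cubes in expectation. The expected number of $t$ with $\|\xi_t\|>C\sqrt{\log n}$ is at most 1. Since $\omega_n(G)\ge1/n$, it follows that $\mathbb EV\le C(\log n)^{d/2}\,n\,\omega_n(G)$. Combining the three steps proves the corollary. ∎

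## B Auxiliary Theorems and Lemmas

**Fact 1 (Bernstein's inequality).** If $0\le f\le B$, then with probability at least $1-2e^{-x}$,

$$|(\mathbb P_N-\mathbb P)f|\le\sqrt{\frac{2xB\,\mathbb Pf}N}+\frac{Bx}N\le\gamma\,\mathbb Pf+\frac{CBx}N.$$

In Facts 2 and 3, $\mathcal F$ is a pointwise separable class with $|f|\le3$ and $\mathbb Pf^2<\delta^2$ for all $f\in\mathcal F$. We write $Y=\sup_{f\in\mathcal F}|(\mathbb P_N-\mathbb P)f|$.

**Fact 2 (van der Vaart and Wellner, 1996, Lemma 3.4.2).** With $\tilde J=\int_0^\delta\sqrt{1+\log N_{[\,]}(t,\mathcal F,L^2(\mathbb P))}\,dt$,

$$\mathbb EY\le\frac{C\tilde J}{\sqrt N}\Big(1+\frac{\tilde J}{\delta^2\sqrt N}\Big).$$

**Fact 3 (Talagrand's inequality; Bousquet, 2002).** With probability at least $1-e^{-x}$,

$$Y\le2\,\mathbb EY+\delta\sqrt{2x/N}+Cx/N.$$

**Fact 4 (Cover and Ordentlich, 1996).** Let $dp$ be the uniform probability measure on the simplex. For all $x_1,\dots,x_T$,

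$$\max_p\prod_{t=1}^Tm_p(x_t)\le(T+1)^{M-1}\int\prod_{t=1}^Tm_p(x_t)\,dp.$$
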